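# Sharp Bounds on the Cost of Three-Region Policies for Living-Donor and Cadaveric Liver Acceptance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alagoz, Maillart, Schaefer, and Roberts showed that a liver patient with both a living donor and a place on the waiting list has an optimal at-most-three-region (AM3R) policy if, among other conditions, her transplant rewards decline slowly with health. We keep their other conditions and determine how much AM3R policies can lose when this one fails. Let $D$ be its accumulated violation, and let $\gamma\in[0,1)$ measure the patient's ability to recover. The best AM3R policy loses at most $e^{\gamma-1}D$, and this constant is best possible for every $\gamma$. If the disease is progressive and only the living-donor reward violates the condition, the sharp bound is $D/4$. In that case, from any given health state, the best AM3R policy earns at least four-fifths of the optimum for every disutility that leaves the net living-donor reward positive and monotone. Four-fifths cannot be improved, even when the living-donor-only and cadaveric-only problems both have optimal control-limit policies.

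*Key words:* Markov decision processes; optimal stopping; control-limit policy; organ transplantation; worst-case analysis

## 1. Introduction

A patient with end-stage liver disease may have two sources of organs. Cadaveric livers arrive at random and vary in quality. A living donor is available at any time, but donation puts a healthy person at risk, so the patient attaches a disutility to it.

Alagoz et al. (2007a) model this choice as a Markov decision process (MDP) and introduce AM3R policies. Under such a policy, a patient who would stop waiting on seeing a given offer would also stop in any worse health state. Their main theorem gives sufficient conditions for an AM3R policy to be optimal. One of them limits the relative decline of each transplant reward between adjacent health states to the discounted increase in the one-period probability of death. With daily periods this leaves little room. They report that their instances do not strictly satisfy the sufficient conditions. They also propose studying disutilities that grow as the patient deteriorates, and such disutilities can violate the reward condition by a wide margin.

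This study asks how much of their theorem survives without the reward condition. We measure the violation by a number $D$, in units of reward, and compare the best AM3R policy with the best unrestricted policy. Table 1 summarizes the results. A disease is *progressive* if health never improves before transplantation.

**Table 1. Guarantees under Assumptions 1–3 of §3. Every entry is best possible.**

| Setting | Largest loss | Guaranteed fraction of the optimum from a given health state |
|---|---|---|
| Recovery allowed | $e^{\gamma-1}D$ at recovery index $\gamma$ | $0$ (infimum over all $\gamma$) |
| Progressive, $H$ health states | $D/e$ (supremum over all $H$) | $1/H$ |
| Progressive, only the living donor violates the condition | $D/4$ | $4/5$ |

Earlier structural work on organ acceptance gives conditions for exact optimality. Alagoz et al. (2004, 2007b) treat the two sources separately, and Kaufman et al. (2017) allow ambiguous transition probabilities. For general MDPs, Krishnamurthy (2023) weakens the usual conditions for monotone optimal policies.

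Apart from Alagoz et al. (2007a), two studies are closest to ours. Ren et al. (2022) extend the control-limit results to incompatible kidneys under a similar reward condition, and they identify cases in which the structure fails. Garcia et al. (2024) optimize over monotone policies and study the resulting price of interpretability in hypertension treatment. We know of no earlier worst-case guarantee or matching lower bound for AM3R policies.

The constants $1/4$ and $1/e$ also occur in the additive prophet inequalities of Hill and Kertz (1981) and Samuel-Cahn (1992). Those results compare a stopping rule with a clairvoyant, whereas we compare two classes of policies with the same information. Our pairing of a lottery over policies with an example that equalizes their values follows a familiar minimax pattern, used for instance by Bergemann and Schlag (2008).

Section 2 describes the model, §3 states the guarantees, §4 constructs the matching examples, and §5 concludes. Proofs are in the appendix.

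## 2. Model Formulation

We use the model of Alagoz et al. (2007a), with the living donor labeled as organ $0$.

- $h\in\{1,\dots,H\}$: health state, with larger values sicker. State $H+1$ is death, which is absorbing and earns nothing.
- $l\in\{1,\dots,L\}$: cadaveric liver type, with larger values worse. Type $L+1$ means no offer.
- $r(h,l)$: reward for transplanting type $l$ in state $h$, with $r(h,L+1)=0$.
- $g(h)=r(h,0)$: living-donor reward, net of the disutility $\rho(h)$.
- $w(h)$: reward for waiting one period.
- $\lambda\in(0,1)$: discount factor.
- $\mathcal H(k\mid h)$: health transition probability. We write $\mathcal Hf(h)=\sum_{k\le H}\mathcal H(k\mid h)f(k)$.
- $\mathcal L(l\mid h)$: probability of offer $l$ in a period spent in state $h$.

Throughout, the offer is drawn according to the current health state, with no lag, as in Ren et al. (2022). A transplant ends the process. Let $U(h)$ be the optimal value just before the offer is seen, and let $c(h)$ be the value of waiting. Then

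$$U(h)=\sum_{l=1}^{L+1}\mathcal L(l\mid h)\max\{r(h,l),g(h),c(h)\},\qquad c=w+\lambda\mathcal HU.\tag{1}$$

**Definition 1** (Alagoz et al. 2007a). A deterministic stationary policy is *AM3R* if it has two properties.

1. In each health state it accepts the cadaveric types $1,\dots,i$ for some $i\ge0$. On the remaining types, including $L+1$, it either always waits or always uses the living donor.
2. If it waits on $l$ in state $h$, it waits on $l$ in every healthier state.

For an initial distribution $\alpha$ on $\{1,\dots,H\}$, let $J^*(\alpha)=\sum_h\alpha(h)U(h)$. Let $J^{3R}(\alpha)$ be the largest expected reward of an AM3R policy. The *loss* is $J^*(\alpha)-J^{3R}(\alpha)$.

## 3. Structural Properties

Unless stated otherwise, the following assumptions are in force.

**Assumption 1.** The rewards $w(h)$ and $r(h,l)$, $0\le l\le L$, are positive and nonincreasing in $h$. For $1\le l\le L$, $r(h,l)$ is also nonincreasing in $l$.

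**Assumption 2.** The matrix $\mathcal H$ has increasing failure rate (IFR), meaning that $\sum_{k=j}^{H+1}\mathcal H(k\mid h)$ is nondecreasing in $h$ for each $j$. In addition,
$$\sum_{k=j}^H\mathcal H(k\mid h)\le\sum_{k=j}^H\mathcal H(k\mid h+1)\qquad\text{for }h<j\le H.$$

**Assumption 3.** For $1\le l\le L$, the product $\mathcal L(l\mid h)r(h,l)$ is nonincreasing in $h$.

These are the hypotheses of Theorem 3 of Alagoz et al. (2007a) other than their reward condition (5), with their condition (3) written as a weak inequality. Put
$$a_h=\lambda[\mathcal H(H+1\mid h+1)-\mathcal H(H+1\mid h)]\ge0 .$$
The reward condition, which we do not assume, is

$$r(h,l)\le(1+a_h)\,r(h+1,l)\qquad(h<H,\ 0\le l\le L).\tag{2}$$

**Definition 2.** Let $d_h=\max_{0\le l\le L}[r(h,l)-(1+a_h)r(h+1,l)]^+$, and define
$$\sigma(H)=0,\qquad \sigma(h)=(1+a_h)\sigma(h+1)+d_h .$$
The *accumulated violation* is $D=\sigma(1)$.

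Subtracting $\sigma(h)$ from all transplant rewards in state $h$ would restore (2). The function $\sigma$ is nonincreasing, so $D$ is the largest amount subtracted.

**Definition 3.** Let $\sigma^*$ be the solution of $\sigma^*=\max\{\sigma,\lambda\mathcal H\sigma^*\}$. The *recovery index* is
$$\gamma=\max_{h:\,\sigma(h)<D}\frac{\sigma^*(h)-\sigma(h)}{D-\sigma(h)},$$
with $\gamma=0$ if $D=0$.

On the scale $\sigma$, a patient in state $h$ has fallen $D-\sigma(h)$ below the healthiest state. The index is the largest share of such a fall that she can expect to regain by waiting. Since $\sigma\le\sigma^*\le\max\{\sigma,\lambda D\}$, we have $0\le\gamma<1$ and

$$D-\sigma^*(h)\ge(1-\gamma)(D-\sigma(h))\qquad\text{for all }h.\tag{3}$$

The index is zero whenever $\lambda\mathcal H\sigma\le\sigma$. In particular, it is zero for a progressive disease, that is, when $\mathcal H(k\mid h)=0$ for $k<h$.

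**Theorem 1.** *For every initial distribution $\alpha$,*
$$J^*(\alpha)-J^{3R}(\alpha)\le e^{\gamma-1}D .$$
*Moreover, there is a single lottery over AM3R policies, drawn once at the outset, whose expected reward is at least $U(h)-e^{\gamma-1}D$ from every state $h$.*

The case $D=0$ recovers the optimality of AM3R policies under (2). The bound carries no factor of $1/(1-\lambda)$, which matters because Alagoz et al. (2007a) use $\lambda=0.999972$.

The next theorem isolates the effect of the disutility. The cadaveric rewards satisfy (2), while $g$ is restricted only by Assumption 1.

**Theorem 2.** *Suppose that the disease is progressive and that (2) holds for $l=1,\dots,L$.*

*(a) For every $\alpha$, $\;J^*(\alpha)-J^{3R}(\alpha)\le\frac14\min\{D,\ g(1)-g(H)\}$.*

*(b) If $\alpha$ is concentrated on one health state, then $J^{3R}(\alpha)\ge\frac45J^*(\alpha)$.*

## 4. Worst-Case Examples

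In each example, $\varepsilon>0$ is small. Where Assumption 3 holds with equality, it can be made strict by multiplying $\mathcal L(l\mid h)$, $l\le L$, by $(1-\eta)^h$. This leaves $D$ and $\gamma$ unchanged, and all policy values converge as $\eta\downarrow0$.

### 4.1. Violations by Cadaveric Livers

Fix $\gamma\in[0,1)$ and $m\ge1$. Put $\delta=(1-\gamma)/(m+1)$ and $u_l=1-l\delta$ for $0\le l\le m$. Take $H=3$, $L=m$, and
$$\lambda=1-\varepsilon^{m+1},\qquad w\equiv1-\lambda,\qquad g\equiv\varepsilon,\qquad \nu=\frac{\gamma(1-\lambda)}{\lambda(1-\gamma)} .$$
The patient starts in state 2, and the other data are as follows.

| $h$ | $\mathcal H(\cdot\mid h)$ on states $1,2,3$ | $r(h,l)$ | $\mathcal L(l\mid h)$ |
|---|---|---|---|
| 1 | $(1,0,0)$ | $1+u_l$ | $\delta(1-\delta)^{l-1}$ |
| 2 | $(\nu,0,1-\nu)$ | $1+u_l$ | $\delta(1-\delta)^{l-1}$ |
| 3 | $(\nu,0,1-\nu)$ | $u_l$ | $\varepsilon^{m+1-l}$ |

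Waiting forever is worth 1. Every cadaveric liver beats this in state 2 and falls short of it in state 3. An AM3R policy that accepts a type in state 2 cannot wait on it in state 3, where the worst acceptable type almost always arrives first. The offer probabilities make the resulting gains and losses cancel at every control limit.

**Theorem 3.** *For every $\gamma\in[0,1)$ and $D>0$, the supremum of the loss over instances with recovery index $\gamma$ and accumulated violation $D$ equals $e^{\gamma-1}D$. Three health states suffice, and for $\gamma=0$ the disease may be taken to be progressive.*

### 4.2. Violations by the Disutility Alone

Take $H=3$, $L=1$, $\lambda=1-\varepsilon^2$, $r(h,1)=1/2$, and $\mathcal L(1\mid h)=\varepsilon/h$. The living-donor liver is worth 1 in every state before the disutility is subtracted. The patient starts in state 1.

| $h$ | $\mathcal H(\cdot\mid h)$ on states $1,2,3$ | $w(h)$ | $\rho(h)$ | $g(h)$ |
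|---|---|---|---|---|
| 1 | $(0,\frac12,\frac12)$ | $1/2$ | 0 | 1 |
| 2 | $(0,0,1)$ | $\varepsilon^3$ | 0 | 1 |
| 3 | $(0,0,1)$ | $\varepsilon^3$ | $1-\varepsilon$ | $\varepsilon$ |

This patient should wait in state 1, use her donor in state 2, and wait for a cadaveric liver in state 3. No AM3R policy can do so.

**Theorem 4.** *The constants $1/4$ and $4/5$ in Theorem 2 are best possible. This remains true among instances in which the living-donor-only and cadaveric-only problems each have an optimal control limit in health.*

### 4.3. The Role of the Remaining Hypotheses

Neither hypothesis of Theorem 2 can be dropped from part (b), and Theorem 1 needs Assumption 3.

**Proposition 1.**

*(a) For a progressive disease, $J^{3R}(\alpha)\ge J^*(\alpha)/H$. The factor $1/H$ is best possible for every $H$, even when the patient starts in state 1.*

*(b) If recovery is allowed, $J^{3R}/J^*$ can be arbitrarily small from a given state, even when (2) holds for all cadaveric types.*

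*(c) Without Assumption 3, the loss can be positive when $D=0$.*

## 5. Conclusions and Future Work

Under Assumptions 1–3, the cost of insisting on an AM3R policy grows at most linearly with the violation of the reward condition, and the exact worst-case rate is $e^{\gamma-1}$. For a progressive disease with violations confined to the living donor, the rate is $1/4$. A patient in a known health state then loses at most one-fifth of her optimal reward. The examples show that none of these guarantees can be strengthened without further hypotheses.

The examples are extreme cases, and we have not estimated $D$ or $\gamma$ from clinical data. Assumption 3 is also a real restriction, because priority for the sickest patients can make offers much more frequent as health declines. A sharp bound that allows violations of Assumption 3 remains open. So does the sharp additive constant when recovery is possible and only the living donor violates (2).

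## Appendix. Proofs of the Results

To prove Theorem 1 we charge a penalty $\theta\sigma(h)$, $0\le\theta\le1$, for transplanting in state $h$. The penalized rewards need not satisfy Assumptions 1 and 3. We therefore apply the penalty in a relaxed model that remains monotone.

In state $h$ of the relaxed model, the patient chooses numbers $x_{kl}\ge0$ for $h\le k\le H$ and $0\le l\le L$, subject to

$$|x|:=\sum_{k,l}x_{kl}\le1,\qquad \sum_kx_{kl}\,r(k,l)\le\mathcal L(l\mid h)\,r(h,l)\quad(1\le l\le L).\tag{4}$$

Call this set $X(h)$. With probability $x_{kl}$ she stops and receives $r(k,l)-\theta\sigma(k)$. Otherwise she waits. The value of this discounted MDP solves

$$U_\theta(h)=\max_{x\in X(h)}\Big\{\sum_{k,l}x_{kl}[r(k,l)-\theta\sigma(k)]+(1-|x|)c_\theta(h)\Big\},\qquad c_\theta=w+\lambda\mathcal HU_\theta.\tag{5}$$

**Lemma 1.** *(a) $U_0=U$. (b) For every $\theta$ and $h<H$, $\;c_\theta(h)\ge(1+a_h)c_\theta(h+1)>0$.*

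*Proof.* (a) It suffices to show that, for $y\ge0$,

$$\max_{x\in X(h)}\Big\{\sum_{k,l} x_{kl}r(k,l)+(1-|x|)y\Big\}=\sum_{l=1}^{L+1}\mathcal L(l\mid h)\max\{r(h,l),g(h),y\}.\tag{6}$$

Let $y'=\max\{g(h),y\}$. Because $r(k,l)\le r(h,l)$ for $k\ge h$, the objective is at most
$$y'+\sum_{l=1}^L\sum_kx_{kl}r(k,l)\Big(1-\frac{y'}{r(h,l)}\Big)^+\le y'+\sum_{l=1}^L\mathcal L(l\mid h)(r(h,l)-y')^+ .$$
The last expression is the right side of (6). To attain it, set $x_{hl}=\mathcal L(l\mid h)$ for the cadaveric types with $r(h,l)>y'$, and put the remaining probability on $x_{h0}$ if $g(h)>y$.

(b) Assumption 3 gives $X(h+1)\subseteq X(h)$, where missing coordinates are zero. Together with IFR and the monotonicity of $w$, this shows that value iteration for (5), started at zero, preserves nonnegative nonincreasing functions. Hence $U_\theta$ is nonnegative and nonincreasing. Choosing $x=0$ gives $U_\theta\ge c_\theta>0$.

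Put $C(j\mid h)=\sum_{k\le j}\mathcal H(k\mid h)$ and $U_\theta(H+1)=0$. Then
$$\mathcal HU_\theta(h)=\sum_{j=1}^H[U_\theta(j)-U_\theta(j+1)]\,C(j\mid h).$$
By IFR, $C(j\mid h)-C(j\mid h+1)\ge0$ for all $j$. For $h\le j\le H$, this difference equals
$$\frac{a_h}{\lambda}+\sum_{k=j+1}^H[\mathcal H(k\mid h+1)-\mathcal H(k\mid h)]\ge \frac{a_h}{\lambda}.$$
Thus $c_\theta(h)-c_\theta(h+1)\ge a_hU_\theta(h)\ge a_hU_\theta(h+1)\ge a_hc_\theta(h+1)$. ∎

We now define policies for the original model. Fix $\theta$ and let
$$N(h)=\{l\in\{0,\dots,L\}: r(k,l)-\theta\sigma(k)>c_\theta(h)\text{ for some }h\le k\le H\},\qquad A(h)=\bigcup_{j\le h}N(j).$$
The policy $\pi_\theta$ acts in state $h$ as follows.

- If $0\in A(h)$, it accepts the offer when $r(h,l)\ge g(h)$ and otherwise uses the living donor.
- If $0\notin A(h)$, it accepts the types in $A(h)$ and otherwise waits.

The sets $A(h)$ increase with $h$, and their cadaveric parts are initial segments of $\{1,\dots,L\}$. Hence $\pi_\theta$ is AM3R. Let $J_\theta(h)$ be its value in the original model.

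Choose maximizers $x=x(h)$ in (5) such that $x_{kl}=0$ whenever $r(k,l)-\theta\sigma(k)\le c_\theta(h)$. This is possible because setting such coordinates to zero preserves feasibility and does not lower the objective. Define $Z$ and $z$ by
$$Z(h)=\sum_{k,l}x_{kl}\sigma(k)+(1-|x|)z(h),\qquad z=\lambda\mathcal HZ .$$
Since $\sigma(k)\le\sigma^*(h)$ for $k\ge h$ and $\lambda\mathcal H\sigma^*\le\sigma^*$, iteration from zero gives $Z\le\sigma^*$ and $z\le\sigma^*$.

**Lemma 2.** *Suppose that constants $\kappa,\beta\ge0$ satisfy, for all $h$,*
$$(\kappa-\theta)\sigma(h)\le\beta,\qquad \kappa z(h)-\beta\le\sigma(h)-(1-\theta)D.\tag{7}$$
*Then $J_\theta\ge U_\theta+\kappa Z-\beta$.*

*Proof.* Put $\Phi=U_\theta+\kappa Z-\beta$ and $y=(c_\theta+\kappa z-\beta)^+$.

*Step 1.* We show that

$$r(h,l)\ge y(h)\qquad\text{for }l\in A(h)\setminus N(h).\tag{8}$$

For such an $l$, there are $j<h$ and $k\ge j$ with $r(k,l)-\theta\sigma(k)>c_\theta(j)$. We must have $k<h$, since otherwise $c_\theta(j)\ge c_\theta(h)$ would put $l$ in $N(h)$.

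Let $f(i)=r(i,l)-\sigma(i)-c_\theta(i)$. From $c_\theta(j)\ge c_\theta(k)$ we obtain $f(k)\ge-(1-\theta)\sigma(k)\ge-(1-\theta)D$. Definition 2 and Lemma 1(b) give $f(i+1)\ge f(i)/(1+a_i)$. The nonpositive lower bound on $f(k)$ therefore persists up to $i=h$, so
$$r(h,l)\ge c_\theta(h)+\sigma(h)-(1-\theta)D .$$
The second inequality in (7) and $r(h,l)>0$ now give (8).

*Step 2.* Let $Q_h(v)$ be the expected reward of $\pi_\theta$ in state $h$ when waiting is valued at $v$. We show that $Q_h(y(h))\ge\Phi(h)$. By (5) and the first inequality in (7),
$$\Phi(h)\le R:=\sum_{k,l}x_{kl}r(k,l)+(1-|x|)y(h).$$
There are three cases.

*Case 1: $0\in A(h)$.* If $0\in N(h)$, then $|x|=1$, because any unused probability could profitably be assigned to organ 0. If $0\notin N(h)$, then $y(h)\le g(h)$ by (8). In either situation, (6) gives
$$R\le\sum_{k,l}x_{kl}r(k,l)+(1-|x|)g(h)\le\sum_{l=1}^{L+1}\mathcal L(l\mid h)\max\{r(h,l),g(h)\}=Q_h(y(h)).$$

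*Case 2: $0\notin A(h)$ and $|x|=1$.* Only types in $N(h)$ have positive weight. By (4),
$$R\le\sum_{l\in N(h)}\mathcal L(l\mid h)r(h,l)\le Q_h(y(h)).$$

*Case 3: $0\notin A(h)$ and $|x|<1$.* For each $l\in N(h)$, the constraint for $l$ in (4) is tight, since otherwise $x$ could be improved. Because $r(k,l)\le r(h,l)$, it follows that $\sum_kx_{kl}\ge\mathcal L(l\mid h)$. Using this and then (8),
$$R\le y(h)+\sum_{l\in N(h)}\mathcal L(l\mid h)[r(h,l)-y(h)]\le y(h)+\sum_{l\in A(h)}\mathcal L(l\mid h)[r(h,l)-y(h)]=Q_h(y(h)).$$

*Step 3.* Since $\beta\ge0$, we have $w+\lambda\mathcal H(\Phi^+)\ge y$. Each $Q_h$ is nondecreasing and is nonnegative on $[0,\infty)$. By Step 2, the evaluation operator of $\pi_\theta$ maps $\Phi^+$ to a function that is at least $\Phi^+$. This operator is a monotone contraction, so $J_\theta\ge\Phi^+\ge\Phi$. ∎

**Proof of Theorem 1.** Fix $h$, and put $\mu=1-\gamma$ and $G(\theta)=U_\theta(h)+\theta D$. In the relaxed model, each stationary policy has a value that is affine in $\theta$, with slope in $[-D,0]$. The optimal policy chosen at $\theta$ has slope $-Z(h)$. Hence $G$ is convex and Lipschitz, and $G'(\theta)=D-Z(h)$ for almost every $\theta$.

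Apply Lemma 2 with $\kappa=1/\mu$ and $\beta=(\kappa-\theta)D$. The first inequality in (7) holds because $\sigma\le D$. The second is equivalent to $D-z\ge\mu(D-\sigma)$, which follows from $z\le\sigma^*$ and (3). Therefore
$$J_\theta(h)\ge G(\theta)-G'(\theta)/\mu\qquad\text{for almost every }\theta .$$
At $\theta=1$, Lemma 2 also applies with $\kappa=\beta=0$, and gives $J_1(h)\ge U_1(h)=G(1)-D$.

Draw $\theta$ with density $\mu e^{-\mu\theta}$ on $[0,1)$ and an atom of mass $e^{-\mu}$ at 1. The policy $\pi_\theta$ is measurable in $\theta$, since it is determined by finitely many inequalities between continuous functions. Then
$$\mathbb E\,J_\theta(h)\ge\int_0^1e^{-\mu\theta}[\mu G(\theta)-G'(\theta)]\,d\theta+e^{-\mu}[G(1)-D]=G(0)-e^{-\mu}D .$$
By Lemma 1(a), $G(0)=U(h)$. The lottery does not depend on $h$, which proves the second assertion. Averaging over $\alpha$ and selecting the best policy in the lottery proves the first. ∎

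**Proof of Theorem 2.** (a) Starting from the first state with $g\ge c$, divide the states into maximal runs
$$S_1<B_1<\dots<S_n<B_n<S_{n+1},$$
where $g\ge c$ on each $S_j$ and $g<c$ on each $B_j$. We allow $n=0$ and an empty $S_{n+1}$. Put $k_j=\min B_j$ and $t_i=\min S_{i+1}$, with $t_n=H+1$ if $S_{n+1}$ is empty.

*Step 1: Auxiliary problems.* Let $\Pi_0$ be the original problem. For $j\ge1$, let $\Pi_j$ have living-donor reward $g(\max\{h,k_j\})$. Write $U^j$ and $c^j$ for the value functions of $\Pi_j$. Each $\Pi_j$ satisfies Assumptions 1–3, so Lemma 1 gives

$$c^j(h)\ge(1+a_h)c^j(h+1).\tag{9}$$

Clearly $c^j\le c$. Because the disease is progressive, $c^j=c$ on the states $h\ge k_j$. For $h<k_j$ we have $c^j(h)\ge c(k_j)>g(k_j)$. Thus, for each $j\ge0$, an optimal policy for $\Pi_j$ never uses the living donor before $t_j$. It therefore has the same value in the original problem.

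For $1\le j\le n$, define
$$s_j=\max_{S_j}(g-c^j)\ge0,\qquad b_j=\max_{B_j}(c-g)>0,$$
and let the maxima be attained at $h<h'$. Since $c^j(h)\ge c^j(h')=c(h')$, we have $s_j+b_j\le g(h)-g(h')$.

Next put $K_h=\prod_{i<h}(1+a_i)\ge1$. By (9), $K_hc^j(h)$ is nonincreasing, so
$$s_j+b_j\le K_hs_j+K_{h'}b_j\le K_hg(h)-K_{h'}g(h')\le\sum_{h\le i<h'}K_id_i .$$
The intervals $[h,h']$ for different $j$ are disjoint, and $D=\sum_iK_id_i$. Hence

$$\sum_j(s_j+b_j)\le\min\{D,\ g(1)-g(H)\}.\tag{10}$$

*Step 2: Candidate policies.* For $0\le i\le n$, define $\pi^i$ as follows. In states $h<t_i$, it accepts a cadaveric liver when $r(h,l)\ge c^i(h)$ and otherwise waits. In states $h\ge t_i$, it takes the better of the offer and the living donor. By (9) and the cadaveric part of (2), $\pi^i$ is AM3R.

We use the standard performance-difference identity (see, e.g., Kakade and Langford 2002). It says that a policy's shortfall from the optimum is the expected discounted sum of the amounts by which its actions fall short in the optimality equation.

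Let $q_j$ be the probability that the health chain, started from $\alpha$ and run without transplantation, visits $S_j$. Take an optimal policy for $\Pi_{j-1}$ and modify it so that, whenever it would use the living donor in $S_j$, it waits and then acts optimally for $\Pi_j$. The modified policy uses the donor only in states $h\ge k_j$, so it has the same value in $\Pi_j$ as in the original problem. The modification occurs with probability at most $q_j$ and costs at most $s_j$. Consequently,
$$\sum_h\alpha(h)[U^{j-1}(h)-U^j(h)]\le q_js_j .$$

The policy $\pi^i$ also has the same value in $\Pi_i$ as in the original problem. It acts optimally for $\Pi_i$ until it first reaches a state $h\ge t_i$. There it stops, with shortfall at most $(c(h)-g(h))^+$. If this state lies in $B_j$, the health chain never visits $S_{i+1},\dots,S_j$. That event has probability at most $1-F_j$, where $F_j=\max_{i<k\le j}q_k$. The total loss of $\pi^i$ is therefore at most

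$$\sum_{j\le i}q_js_j+\sum_{j>i}(1-F_j)b_j.\tag{11}$$

*Step 3: Choice of $i$.* Choose $i\in\{0,\dots,n\}$ to maximize $\sum_{j\le i}[(s_j+b_j)/4-q_js_j]$. Comparison with $i=0$ bounds the first sum in (11) by $\sum_{j\le i}(s_j+b_j)/4$.

For $j>i$, put $\xi_j=F_js_j-(s_j+b_j)/4$. By the choice of $i$ and $F_j\ge q_j$, every partial sum $\sum_{i<j\le k}\xi_j$ is nonnegative. The weights $\omega_j=(3-4F_j)^+$ are nonnegative and nonincreasing. Summation by parts thus gives $\sum_{j>i}\omega_j\xi_j\ge0$. Adding this to the second sum in (11), we obtain
$$\sum_{j>i}(1-F_j)b_j\le\sum_{j>i}\Big[\Big(1-F_j-\frac{\omega_j}4\Big)b_j+\frac{\omega_j(4F_j-1)}4s_j\Big]\le\sum_{j>i}\frac{s_j+b_j}4 .$$
The last step uses $\omega_j\ge3-4F_j$ and $(3-4F)(4F-1)=1-(4F-2)^2\le1$. Together with (10), this proves (a).

(b) Let $h$ be the initial state. Delete the healthier states, which are unreachable. An AM3R policy for the reduced problem extends to the full problem by waiting in the deleted states. Part (a) gives $J^*-J^{3R}\le g(h)/4$. Always using the living donor is AM3R, so $g(h)\le J^{3R}$. Hence $J^*\le\frac54J^{3R}$. ∎

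**Proof of Theorem 3.** The upper bound is Theorem 1. Scaling all rewards scales $D$ and the loss without changing $\gamma$, so we may take $D=1$.

For small $\varepsilon$, the example of §4.1 satisfies Assumptions 1–3. It has $a_h=0$ and $\sigma=(1,1,0)$. Its recovery index is $\sigma^*(3)=\lambda\nu/(1-\lambda+\lambda\nu)=\gamma$, and it is progressive if $\gamma=0$. All policy values are at most 2. We fix $m$ and let $\varepsilon\downarrow0$.

Induction on $i$ gives $\sum_{l=1}^i\delta(1-\delta)^{l-1}u_l=i\delta(1-\delta)^i$. Suppose that a policy accepts exactly the types $1,\dots,i$ in state 2 and has value $v$ there when none of them is offered. Its initial value is

$$\sum_{l=1}^i\delta(1-\delta)^{l-1}(1+u_l)+(1-\delta)^iv=1+(1-\delta)^i(v-u_i).\tag{12}$$

We claim that $v\le u_i+o(1)$ for every AM3R policy. If the policy uses the living donor in state 2, then $v=\varepsilon$. Otherwise $v=J(3)+o(1)$, where $J$ is its value function. If it uses the living donor in state 3, then $J(3)=O(\varepsilon)$. In the remaining case, it accepts types $1,\dots,i'$ in state 3 for some $i'\ge i$ and otherwise waits.

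- If $i'=0$, it waits everywhere, so $v=1=u_0$.
- If $i'\ge1$, type $i'$ arrives with probability $\varepsilon^{m+1-i'}$ per period. The probabilities of better types, as well as $\nu$ and $1-\lambda$, are of smaller order. Hence $J(3)\to u_{i'}\le u_i$.

This proves the claim, and (12) gives $J^{3R}\le1+o(1)$.

Now consider the policy that accepts only type 1 in state 1, every cadaveric liver in state 2, and nothing in state 3, and otherwise waits. For it, $J(1)\to1+u_1$ and $J(3)=1+\gamma(J(1)-1)\to1+\gamma u_1$. By (12),
$$\liminf_{\varepsilon\downarrow0}(J^*-J^{3R})\ge(1-\delta)^m\,[m\delta+\gamma(1-\delta)].$$
As $m\to\infty$, we have $m\delta\to1-\gamma$, and the right side tends to $e^{\gamma-1}$. ∎

**Proof of Theorem 4.** The example of §4.2 satisfies the hypotheses of Theorem 2, with $D=g(1)-g(3)=1-\varepsilon$. The policy described there has value tending to $\frac12+\frac12(1+\frac12)=\frac54$.

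Consider an AM3R policy with value function $J$. If it uses the living donor in state 1, then $J(1)\le1$. Otherwise $J(1)\le\frac12+\frac12[J(2)+J(3)]$, and there are two cases.

- If it uses the living donor in state 2, it cannot wait in state 3. Then $J(2)\le1$ and $J(3)\le2\varepsilon$.
- If it does not, then $J(2),J(3)\le\frac12+\varepsilon$, because discounted waiting rewards in these states total at most $\varepsilon$.

Thus $1\le J^{3R}\le1+\varepsilon$, which proves that both constants are sharp.

In the living-donor-only problem, transplantation is optimal in state 3 because $\varepsilon^3+\lambda\varepsilon=\varepsilon$, and it is then optimal in state 2 as well. In the cadaveric-only problem, acceptance is optimal in states 2 and 3 because $\varepsilon^3+\lambda/2\le1/2$. Whichever action is optimal in state 1, each problem has an optimal control limit. ∎

**Proof of Proposition 1.** (a) By (1), some optimal policy has property 1 of Definition 1. For some state $s$, this policy collects at least $J^*/H$ of its expected discounted reward while in $s$. Consider the AM3R policy that waits before $s$, copies the optimal policy in $s$, and uses the living donor after $s$. On every sample path on which the optimal policy reaches $s$, the two collect the same reward there. Hence $J^{3R}\ge J^*/H$.

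For sharpness, fix $p>0$ and take $L=H$. Label the types by $t=H+1-l$, so that larger $t$ is better. Type $t$ is offered with probability $p\varepsilon^t$ in every state. It is worth 1 in states $h\le t$ and $\varepsilon$ in states $h>t$. Let
$$\mathcal H(h+1\mid h)=\varepsilon^h=1-\mathcal H(h\mid h),\qquad \lambda=1-\varepsilon^{H+1},\qquad w\equiv\varepsilon^{H+2},\qquad g\equiv\varepsilon .$$
Assumptions 1–3 hold for small $\varepsilon$. Start in state 1. During the stay in state $h$, type $h$ appears with probability tending to $p'=p/(1+p)$, and a type $t>h$ appears with probability $o(1)$. Accepting only type $h$ in state $h$ therefore earns $1-(1-p')^H+o(1)$.

Up to $o(1)$, any policy earns reward only by accepting type $h$ in state $h$ for some $h$. Given an AM3R policy, let $s$ be the first state in which it accepts type $s$. If there is none, it earns $o(1)$. In any state $h>s$ it cannot wait on type $s$, and the probability that type $h$ arrives there before type $s$ is $o(1)$. Hence it earns at most $p'+o(1)$. Finally, $p'/[1-(1-p')^H]\to1/H$ as $p\downarrow0$.

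(b) Take $H=2$, $L=1$, $\mathcal H(1\mid h)=1$, $\mathcal L(1\mid h)=1/2$, and $r(h,1)=\varepsilon$ for $h=1,2$. Let $g=(1,\varepsilon)$, $\lambda=1/2$, and $w\equiv\varepsilon/2$, and start in state 2. Waiting once and then using the living donor earns at least $1/2$. An AM3R policy that never waits in state 2 earns $\varepsilon$. One that waits there never uses the living donor in either state, and also earns $\varepsilon$.

(c) Take $H=L=2$, with health that never changes and a uniform initial distribution. Let $r(h,1)=2$, $r(h,2)=1$, $g\equiv\varepsilon$, $w\equiv\varepsilon^3$, and $\lambda=1-\varepsilon^2$. Let $\mathcal L(2\mid h)=1/2$, $\mathcal L(1\mid1)=0$, and $\mathcal L(1\mid2)=\varepsilon$. Then $D=0$ and $J^*\to3/2$.

An AM3R policy that waits on type 2 in state 1 earns $o(1)$ there and at most 2 in state 2. Any other AM3R policy stops on type 2 in both states and earns at most $1+o(1)$ in each. Thus $J^{3R}\le1+o(1)$. ∎
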